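\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\vol}{vol}
\newcommand{\G}{\mathcal{G}}

\title{Optimal Cheeger type inequalities\\ for dilation Laplacians and deformed Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Cheeger type inequality of Fanuel and Suykens, which relates the least eigenvalue $\lambda$ of the dilation Laplacian to the $\ell^1$-frustration $\eta$ of a set of pairwise comparisons, is sharpened on both sides. For $N$ objects and exchange rates at most $e^{\theta}$, the loss with respect to a classical Cheeger inequality is shown to be governed by $1+\sqrt{N\tanh(\theta/2)}$. The lower bound improves the known one by a factor at least $\sqrt N$ on every graph. For ordinal comparisons and the recommended deformation parameter, one obtains $\frac34\lambda\le\eta\le\sqrt{d\lambda}$, where $d$ is the maximal degree, so that neither $N$ nor the volume of the graph appears. Both bounds are optimal up to an absolute factor for all $N\geq4$ and $\theta>0$, and their constants are asymptotically exact when $N\tanh(\theta/2)$ tends to zero or to infinity. Furthermore, the inequality is extended to deformed Laplacians with arbitrary invertible matrices on the edges.
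\end{abstract}

\section{Introduction}
Cheeger inequalities justify spectral methods on graphs by comparing an eigenvalue, which is a minimal sum of squared errors, with a minimal sum of absolute errors~\cite{Chung}. The graphs considered here come from pairwise comparisons between $N$ objects. A ranking can be extracted from such data by least squares~\cite{Hodge} or by a synchronization of rotations~\cite{Sync}. Fanuel and Suykens~\cite{FS} proposed instead to synchronize dilations, and to rank the objects by the positive least eigenvector of the \emph{dilation Laplacian}. Their performance guarantee~\cite[Theorem~2]{FS} reads
\begin{equation}\label{eq:FS}
\frac{\lambda}{N(1+e^{\theta/2})}\le\eta\le\sqrt{\frac{\lambda\vol(\G)}{2}},
\end{equation}
where $\lambda$ is the least eigenvalue, $\eta$ is the $\ell^1$-frustration constant, $\vol(\G)$ is the sum of the degrees and $e^\theta$ is the largest exchange rate. Unlike the classical inequality, both sides of~\eqref{eq:FS} deteriorate as the graph grows.

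Inequalities which do not depend on the size of the graph are known when the edges carry isometries. They were proved by Bandeira, Singer and Spielman~\cite{BSS} for the connection Laplacian and by Lange, Liu, Peyerimhoff and Post~\cite{LLPP} for the magnetic Laplacian. Less is known in other cases. Hansen and Ghrist~\cite{HG} showed that the rounding lemma of~\cite{BSS} fails for more general sheaves. Recently, Guadagnuolo, Borgi, Thanou and Li\`o~\cite{GBTL} obtained Cheeger inequalities for the Bochner part of a sheaf Laplacian. For a dilation Laplacian, this part is the combinatorial Laplacian, which does not depend on the outcomes of the comparisons. Jiang, Kapralov, Li and Sidford~\cite{JKLS} studied the least eigenvector of the closely related lossy Laplacians on expanders, while Shin and Sun~\cite{SS} compared $\ell^p$ lower bounds of localized matrices on graphs of polynomial growth. To our knowledge, \eqref{eq:FS} has remained the best comparison of $\lambda$ and $\eta$ on arbitrary graphs.

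The main result of this paper replaces~\eqref{eq:FS} by
\begin{equation}\label{eq:main}
\frac{\lambda}{c\,\big(1+\sqrt{\tau N}\big)}\le\eta\le\sqrt{\frac{\lambda}{2}}\,\Big(\frac{\sqrt d}{c}+\sqrt{\tau\vol(\G)}\Big),
\qquad c=\cosh\frac\theta2,\quad \tau=\tanh\frac\theta2,
\end{equation}
where $d$ is the maximal degree. Two regimes appear:
\begin{itemize}
\item[-] \emph{Weak coupling.} If $\theta N$ is bounded, as it is for the parameter recommended in~\cite{FS}, then \eqref{eq:main} has the form of the classical Cheeger inequality, with constants independent of $N$.
\item[-] \emph{Strong coupling.} If $\tau N$ is large, a factor $\sqrt{\tau N}$ is lost on each side in the worst case. We prove that this loss is unavoidable, including its leading constant.
\end{itemize}

The paper is organized as follows. In Section~\ref{sec:dil}, we recall the definitions and introduce the gaps of a potential, on which the proofs rest. Inequality~\eqref{eq:main} and its optimality are the subject of Section~\ref{sec:main}. The extension to matrix-valued deformations is given in Section~\ref{sec:def}. The proofs are collected in Appendix~\ref{app}.

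\section{Dilation Laplacians and gaps of a potential}\label{sec:dil}
\subsection{Preliminaries}
Let $\G$ be a connected graph with nodes $V=\{1,\dots,N\}$, $N\ge2$, undirected edges $E_u$ and oriented edges $E$. The weights $w_{ij}=w_{ji}$ are positive on the edges and zero elsewhere. We write $d=\max_i\sum_jw_{ij}$ and $\vol(\G)=\sum_{i,j}w_{ij}\le Nd$. The comparisons are reals $a_{ij}=-a_{ji}$, for $[i,j]\in E$. A deformation parameter $g>0$ turns them into exchange rates $s_{ij}=e^{ga_{ij}}$. Throughout,
\begin{equation}\label{eq:param}
\theta=g\max_{[i,j]\in E}|a_{ij}|,\qquad q=e^{-\theta},\qquad c=\cosh\frac\theta2=\frac{1+q}{2\sqrt q},\qquad \tau=\tanh\frac\theta2=\frac{1-q}{1+q},
\end{equation}
and $t_+=\max\{t,0\}$. The \emph{residual} of $v\in\mathbb R^N$ on the edge $\{i,j\}$ is $|s_{ij}^{-1/2}v_i-s_{ij}^{1/2}v_j|$. It does not depend on the orientation. For $p\in\{1,2\}$, let
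\[
F_p(v)=\sum_{\{i,j\}\in E_u}w_{ij}\big|s_{ij}^{-1/2}v_i-s_{ij}^{1/2}v_j\big|^p .
\]

\begin{definition}[Dilation Laplacian and $\ell^1$-frustration~\cite{FS}]
The dilation Laplacian is given by $[\mathcal L_gv]_i=\sum_jw_{ij}(s_{ji}v_i-v_j)$, and its least eigenvalue is denoted by $\lambda$. A potential is a vector with positive entries. Its $\ell^1$-frustration is $\eta(v)=F_1(v)/\|v\|_1$. The $\ell^1$-frustration constant $\eta$ is the infimum of $\eta(v)$ over all potentials.
\end{definition}

These are the quantities $\lambda_0^{(g)}$ and $\eta^{[1]}_{a,W}$ of~\cite{FS}.\footnote{The statement of \cite[Theorem~2]{FS} has $s_{ij}=\exp(ga_{ij}/2)$. Its proof relies on the Rayleigh quotient of $\mathcal L_g$ written with $s_{ij}=\exp(ga_{ij})$, which is the convention used here.} Since $v^\intercal\mathcal L_gv=F_2(v)$, we have $\lambda=\min_{v\neq0}F_2(v)/\|v\|_2^2$. This eigenvalue is simple and has a positive eigenvector, by \cite[Theorem~1]{FS} or by the Perron--Frobenius theorem. By continuity, $\eta$ is the minimum of $F_1$ over the nonnegative vectors with $\|v\|_1=1$. In particular, $\lambda$ and $\eta$ vanish together.

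\subsection{Gaps of a potential}
The classical proof of the Cheeger inequality~\cite{Chung} passes from $\ell^2$ to $\ell^1$ by squaring the entries of a vector. Here, squaring changes the deformation parameter. Indeed, if $a_{ij}=h_i-h_j$, then $v=e^{gh}$ has no frustration, whereas $v^2$ is adapted to $2g$. The classical argument therefore compares $\eta$ with the least eigenvalue of another matrix, namely $\mathcal L_{g/2}$.

The remedy is to modify a potential only where two consecutive values are so far apart that no exchange rate can explain their ratio. Every edge crossing such a gap already has a residual, which pays for the modification. Elsewhere, the ratios are left untouched. The two lemmas below make this precise. They hold for any $\theta\ge0$, with $q,c,\tau$ as in~\eqref{eq:param}. The first one splits a potential into a slowly decreasing factor $y$ and a factor $\phi$ which changes only at the gaps.

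\begin{lemma}[Factorization]\label{lem:fact}
Let $x_1\ge\dots\ge x_N>0$. Define $y_1=1$, $y_{k+1}=y_k\max\{q,x_{k+1}/x_k\}$ and $\phi_k=x_k/y_k$.
\begin{itemize}
\item[(i)] The sequences $y$ and $\phi$ are non-increasing. If $\phi_j<\phi_i$, then $y_j\le qy_i$.
\item[(ii)] We have $\sum_kx_k\le\frac{1+q}{2}\big(1+\sqrt{\tau N}\big)\sum_k\phi_ky_k^2$.
\end{itemize}
\end{lemma}

\begin{definition}[Gaps]\label{def:gaps}
Let $x_1\ge\dots\ge x_N\ge x_{N+1}=0$. For $1\le k\le N$, the $k$-th gap is the possibly empty interval $I_k=\{t\ |\ e^{\theta/2}x_{k+1}<t<e^{-\theta/2}x_k\}$. We denote its length by $\gamma_k$, and we set
\[
\ell_k=\tfrac12\big(e^{-\theta/2}x_k+e^{\theta/2}x_{k+1}\big),\qquad X_k=x_1+\dots+x_k .
\]
\end{definition}

Thus $\ell_k$ is the midpoint of $I_k$ whenever $\gamma_k>0$. The second lemma shows that a unit vector has either large gaps or a large $\ell^1$-norm.

\begin{lemma}[Size of the gaps]\label{lem:gaps}
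In the setting of Definition~\ref{def:gaps}, assume that $\|x\|_2=1$, and let $1\le i<j\le N+1$.
\begin{itemize}
\item[(i)] We have $\sum_k\gamma_kX_k\ge c\,(1-\tau\|x\|_1^2)$ and $\sum_k(x_k+x_{k+1})X_k=\|x\|_1^2$.
\item[(ii)] The gaps $I_i,\dots,I_{j-1}$ are disjoint subsets of $\{t\ |\ e^{\theta/2}x_j<t<e^{-\theta/2}x_i\}$. In particular, $\sum_{i\le k<j}\gamma_k\le(e^{-\theta/2}x_i-e^{\theta/2}x_j)_+$.
\item[(iii)] If $x_j\le qx_i$, then $e^{-\theta/2}x_i+e^{\theta/2}x_j\le(x_i+x_j)/c$.
\end{itemize}
\end{lemma}

\section{Optimal constraints on the absolute errors}\label{sec:main}
\subsection{The Cheeger type inequality}
The lower bound in~\eqref{eq:main} is obtained by replacing a potential $y\phi$ by $y\sqrt\phi$. For the upper bound, the least eigenvector is multiplied by a step function with jumps at some of its gaps. A gap is used only if the corresponding cut has a small weight, as described in Algorithm~\ref{alg}.

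\begin{algorithm}[h]
\caption{Rescaling of the least eigenvector}\label{alg}
\begin{algorithmic}[1]
\Require the eigenvalue $\lambda$ and its positive eigenvector $x$, with $\|x\|_2=1$;
\State relabel the nodes so that $x_1\ge\dots\ge x_N$, and compute $\gamma_k,\ell_k,X_k$;
\State compute the cut weights $B_k=\sum_{i\le k<j}w_{ij}$ and the right-hand side $\zeta$ of~\eqref{eq:main};
\State let $K=\{k\ |\ \gamma_k>0,\ B_k\ell_k\le\zeta X_k\}$, $\psi_i=\sum_{k\in K,\,k\ge i}\gamma_k$ and $u_i=\psi_ix_i$;
\State \textbf{return} the least frustrated among $x$, $u$ and the constant vector $\mathbf 1$.
\end{algorithmic}
\end{algorithm}

Since $B_N=0$ and $\gamma_N>0$, we have $N\in K$. Hence $u$ is a potential, and it ranks the objects in the same order as $x$.

\begin{theorem}[Cheeger type inequality]\label{thm:main}
For every connected weighted graph, all comparisons $a$ and all $g>0$,
\[
\frac{\lambda}{c\,\big(1+\sqrt{\tau N}\big)}\le\eta\le\sqrt{\frac{\lambda}{2}}\,\Big(\frac{\sqrt d}{c}+\sqrt{\tau\vol(\G)}\Big).
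\]
The frustration of the output of Algorithm~\ref{alg} satisfies the upper bound.
\end{theorem}

Let us compare this with~\eqref{eq:FS}. Since $c(1+\sqrt{\tau N})\le2c\sqrt N\le(1+e^{\theta/2})\sqrt N$, the lower bound always gains a factor at least $\sqrt N$. The upper bound is that of~\eqref{eq:FS} multiplied by $\sqrt\tau+c^{-1}\sqrt{d/\vol(\G)}$, which is at most $\sqrt\tau+N^{-1/2}$ on a regular graph. This multiplier can exceed one when $\vol(\G)/d$ is small or $\theta$ is large. The output of Algorithm~\ref{alg} nevertheless satisfies both upper bounds, because $x$ is one of the candidates. For the value $g=0.1/(N-1)$ recommended in~\cite[Table~1]{FS}, the size of the graph disappears.

\begin{corollary}[Weak coupling]\label{cor}
If $|a_{ij}|\le1$ on all edges and $0<g\le0.1/(N-1)$, then
\[
\tfrac34\lambda\le\eta\le\sqrt{d\lambda}.
\]
\end{corollary}

\subsection{Optimality of the bounds}
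Fix $N$ and $\theta>0$, and consider all connected weighted graphs and comparisons with these parameters and with $\lambda>0$. Let $\kappa_-(N,\theta)$ be the supremum of the left-hand side of~\eqref{eq:main} divided by $\eta$. Let $\kappa_+(N,\theta)$ be the supremum of $\eta$ divided by the right-hand side. A value $1$ means that the corresponding bound cannot be improved by any factor.

\begin{theorem}[Optimality]\label{thm:opt}
For all $N\ge4$ and $\theta>0$, we have $\frac12\le\kappa_-(N,\theta)\le1$ and $\frac14\le\kappa_+(N,\theta)\le1$. Moreover, both $\kappa_-$ and $\kappa_+$ tend to $1$ as $\tau N\to0$ and as $\tau N\to\infty$.
\end{theorem}

In particular, $\theta=\mathcal O(1/N)$ is exactly the range in which $\lambda/\eta$ is bounded uniformly over all data. Some of the examples behind Theorem~\ref{thm:opt} use large weights or cardinal comparisons. For a fixed $g$, the same orders of magnitude already occur in the simplest setting.

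\begin{proposition}[Ordinal comparisons]\label{prop:ord}
For every $g>0$, there are a constant $C_g$ and two sequences of connected graphs, with unit weights, $a_{ij}\in\{-1,1\}$ and $\lambda>0$, such that
\begin{itemize}
\item[(i)] along the first one, $N\to\infty$ and $\eta\le C_g\lambda/\sqrt N$;
\item[(ii)] along the second one, $\vol(\G)/d\to\infty$ and $\eta\ge C_g^{-1}\sqrt{\lambda\vol(\G)}$.
\end{itemize}
\end{proposition}

\section{Deformed Laplacians}\label{sec:def}
The gaps can also be defined from the norms of a vector-valued function, so that the method applies to the general construction of~\cite[Section~5]{FS}. Let an invertible matrix $T_{[i,j]}\in\mathbb C^{n\times n}$ be given for each oriented edge, with no relation assumed between the two orientations. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. For $v:V\to\mathbb C^n$, let
\[
F_p^T(v)=\sum_{\{i,j\}\in E_u}w_{ij}\big\|T_{[j,i]}v_i-T_{[i,j]}v_j\big\|^p,\qquad\|v\|_p^p=\sum_i\|v_i\|^p .
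\]
The deformed Laplacian $L_T$ is the self-adjoint operator with quadratic form $F_2^T$. Denote its least eigenvalue by $\lambda_T$, and let $\eta_T$ be the minimum of $\eta_T(v)=F_1^T(v)/\|v\|_1$ over $v\ne0$.

\begin{definition}[Distortion]\label{def:dist}
The distortion $\theta$ and the size $M$ of the deformation are given by
\[
e^\theta=\max_{[i,j]\in E}\|T_{[i,j]}\|\,\|T_{[j,i]}^{-1}\|,\qquad M=\max_{[i,j]\in E}\|T_{[i,j]}\|.
\]
\end{definition}

We have $\theta\ge0$, because the terms for the two orientations of an edge multiply to a product of two condition numbers. The constants $q,c,\tau$ are defined from $\theta$ as before.

\begin{theorem}[Cheeger type inequality for deformed Laplacians]\label{thm:def}
For every $n\ge1$ and every deformed Laplacian,
\[
\frac{\lambda_T}{M(1+q)\big(1+\sqrt{\tau N}\big)}\le\eta_T\le\sqrt{\frac{\lambda_T}{2}}\,\Big(\frac{2\sqrt d}{c^2}+\sqrt{\tau\vol(\G)}\Big).
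\]
\end{theorem}

The bounds do not depend on $n$. For unitary matrices, they read $\lambda_T/2\le\eta_T\le\sqrt{2d\lambda_T}$. This is the counterpart of the inequalities of~\cite{BSS,LLPP} without rounding to unit vectors, and we claim no novelty in that case. For $T_{[i,j]}=e^{ga_{ij}/2}$, we have $M(1+q)=2c$, and Theorem~\ref{thm:main} is recovered up to a factor $2$. By Theorem~\ref{thm:opt}, the terms containing $\tau$ cannot be removed.

\section{Conclusions}
The least eigenvalue of the dilation Laplacian and the $\ell^1$-frustration constant were shown to satisfy a classical Cheeger inequality up to a loss governed by $1+\sqrt{\tau N}$. This gives a theoretical reason for choosing a deformation parameter of order $1/N$. The same loss controls all deformed Laplacians. For the dilation Laplacian, the best constants were determined asymptotically for small and for large $\tau N$. In the intermediate range, they are determined only up to the factors $2$ and $4$ of Theorem~\ref{thm:opt}.

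\appendix
\section{Proofs of the results}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:fact}]
(i) We have $qy_k\le y_{k+1}\le y_k$ and $\phi_{k+1}/\phi_k=\min\{1,x_{k+1}/(qx_k)\}$. If $\phi_j<\phi_i$, then $\phi_{k+1}<\phi_k$ for some $i\le k<j$. For this $k$, we get $y_j\le y_{k+1}=qy_k\le qy_i$.

(ii) If $q=1$, then $y_k=1$ for all $k$ and the claim is trivial. Let $q<1$. The sequence $\phi$ is a nonnegative combination of the indicator functions of the sets $\{1,\dots,m\}$, and $x_k=\phi_ky_k$. It therefore suffices to prove, for each $m\le N$, that
\begin{equation}\label{eq:chain}
2b\sum_{k\le m}y_k\le(1+q)\sum_{k\le m}y_k^2,\qquad\text{where } b=\frac1{1+\sqrt{\tau m}} .
\end{equation}
If $qy_m>b$, then $y_k>b/q\ge2b/(1+q)$ for all $k\le m$, and \eqref{eq:chain} follows. Assume now that $qy_m\le b$, and let $h(t)=(t-b)_+^2$. We claim that, for all $t\geq0$,
\begin{equation}\label{eq:h}
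h(t)-h(qt)\le(t-b)^2-(qt-b)^2+\tau b^2=(1-q^2)\Big(t-\frac b{1+q}\Big)^2 .
\end{equation}
The inequality is clear if $t\le b$ or $qt\ge b$. If $qt<b<t$, it follows from $(b-qt)^2\le(1-q)^2b^2\le\tau b^2$. Since $y_1=1$, $h(y_{k+1})\ge h(qy_k)$ and $h(qy_m)=0$, a telescoping sum and~\eqref{eq:h} give
\[
(1-b)^2\le\sum_{k\le m}\big(h(y_k)-h(qy_k)\big)\le(1-q^2)\sum_{k\le m}y_k^2-2b(1-q)\sum_{k\le m}y_k+\tau mb^2 .
\]
By the choice of $b$, we have $(1-b)^2=\tau mb^2$. Dividing by $1-q$ yields~\eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gaps}]
(i) Expanding $\|x\|_1^2$ gives
\[
\sum_kx_kX_k=\frac{\|x\|_1^2+1}2,\qquad\sum_kx_{k+1}X_k=\frac{\|x\|_1^2-1}2 .
\]
Their sum is the stated identity. Since $\gamma_k\ge e^{-\theta/2}x_k-e^{\theta/2}x_{k+1}$, they also give $\sum_k\gamma_kX_k\ge\cosh(\theta/2)-\sinh(\theta/2)\|x\|_1^2$.

(ii) The gaps are disjoint because $I_k\subset(x_{k+1},x_k)$. The inclusion follows from $x_j\le x_{k+1}$ and $x_k\le x_i$.

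(iii) Let $\alpha=e^{-\theta/2}x_i$ and $\beta=e^{\theta/2}x_j$, so that $\alpha\ge\beta$. Then $x_i+x_j=c(\alpha+\beta)+\sinh(\theta/2)(\alpha-\beta)\ge c(\alpha+\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) \emph{Lower bound.} Let $x$ be any potential, and relabel the nodes so that it is non-increasing. With the notation of Lemma~\ref{lem:fact}, let $v_k=y_k\sqrt{\phi_k}$. For an edge $\{i,j\}$ with $i<j$, put
\[
\alpha=s_{ij}^{-1/2}y_i,\qquad\beta=s_{ij}^{1/2}y_j,\qquad t=\sqrt{\phi_j/\phi_i}\in(0,1].
\]
The squared residual of $v$ is $\phi_i(\alpha-t\beta)^2$, and the residual of $x$ is $\phi_i|\alpha-t^2\beta|$. Both $\alpha$ and $\beta$ belong to $(0,e^{\theta/2}]$, so that $|\alpha-t\beta|\le e^{\theta/2}$. Moreover, $|\alpha-t\beta|\le|\alpha-t^2\beta|$. Indeed, this is trivial if $t=1$, while for $t<1$ Lemma~\ref{lem:fact}(i) gives $\beta\le e^{\theta/2}qy_i=e^{-\theta/2}y_i\le\alpha$. Summing over the edges, we obtain $F_2(v)\le e^{\theta/2}F_1(x)$. By Lemma~\ref{lem:fact}(ii),
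\[
\lambda\le\frac{F_2(v)}{\sum_k\phi_ky_k^2}\le e^{\theta/2}\,\frac{1+q}2\big(1+\sqrt{\tau N}\big)\frac{F_1(x)}{\|x\|_1}=c\big(1+\sqrt{\tau N}\big)\eta(x).
\]
It remains to take the infimum over $x$.

(ii) \emph{Upper bound.} We use the notation of Algorithm~\ref{alg} and put $\sigma=\sqrt\tau\|x\|_1$. Assume for a contradiction that $\eta(\mathbf 1)$, $\eta(x)$ and $\eta(u)$ all exceed $\zeta$. The total weight of the edges is $\vol(\G)/2$, and each residual of $\mathbf 1$ is at most $2\sinh(\theta/2)=2c\tau$. Hence
\begin{equation}\label{eq:one}
\zeta<\eta(\mathbf 1)\le c\tau d .
\end{equation}
By the Cauchy--Schwarz inequality, as in~\cite{FS}, we have $\zeta\|x\|_1<F_1(x)\le\sqrt{\lambda\vol(\G)/2}$, so that
\begin{equation}\label{eq:x}
\zeta\sigma\le\sqrt{\tau\lambda\vol(\G)/2}.
\end{equation}

We now estimate $F_1(u)$. Fix an edge $\{i,j\}$ with $i<j$, and let $\alpha=s_{ij}^{-1/2}x_i$, $\beta=s_{ij}^{1/2}x_j$, $r=|\alpha-\beta|$ and $J=\{k\in K\ |\ i\le k<j\}$. We claim that
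\begin{equation}\label{eq:edge}
|\psi_i\alpha-\psi_j\beta|\le r\sqrt{\frac{x_i^2+x_j^2}2}+\sum_{k\in J}\gamma_k\ell_k .
\end{equation}
Lemma~\ref{lem:gaps}(ii) gives $\psi_j\le\sqrt q\,x_j$. If $J$ is empty, then $\psi_i=\psi_j\le x_j\le x_i$ and \eqref{eq:edge} holds. Otherwise, let $\alpha_0=e^{-\theta/2}x_i$ and $\beta_0=e^{\theta/2}x_j$. By Lemma~\ref{lem:gaps}(ii), we have $\beta\le\beta_0<\alpha_0\le\alpha$, and therefore
\begin{equation}\label{eq:split}
|\psi_i\alpha-\psi_j\beta|=\psi_jr+\sum_{k\in J}\gamma_k(\alpha-\ell_k)+\sum_{k\in J}\gamma_k\ell_k .
\end{equation}
The gaps indexed by $J$ are disjoint subintervals of $(\beta_0,\alpha_0)$ with midpoints $\ell_k$. Thus
\[
\sum_{k\in J}\gamma_k(\alpha-\ell_k)=\sum_{k\in J}\int_{I_k}(\alpha-t)\,{\rm d}t\le\int_{\beta_0}^{\alpha_0}(\alpha-t)\,{\rm d}t=\frac{\alpha_0-\beta_0}2\,(2\alpha-\alpha_0-\beta_0).
\]
We have $\alpha_0=z\alpha$ and $\beta=z\beta_0$ with $z=e^{-\theta/2}s_{ij}^{1/2}\in[q,1]$, so that
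\[
2\alpha-\alpha_0-\beta_0=r+(1-z)(\alpha-\beta_0)\le(2-q)r .
\]
Since $\alpha_0-\beta_0\le\sqrt q(x_i-x_j)$, the first two terms on the right of~\eqref{eq:split} add up to at most
\[
\frac{r\sqrt q}2\big((2-q)x_i+qx_j\big)\le\frac r2\sqrt{q(2-q)^2+q^3}\,\sqrt{x_i^2+x_j^2}.
\]
Finally, $q(2-q)^2+q^3\le(2-q)+q=2$, which proves~\eqref{eq:edge}.

We sum~\eqref{eq:edge} over the edges with the weights $w_{ij}$. The Cauchy--Schwarz inequality, $F_2(x)=\lambda$ and $\sum_{\{i,j\}\in E_u}w_{ij}(x_i^2+x_j^2)\le d$ give
\[
\zeta\sum_{k\in K}\gamma_kX_k=\zeta\|u\|_1<F_1(u)\le\sqrt{\lambda d/2}+\sum_{k\in K}\gamma_kB_k\ell_k .
\]
Adding $\zeta\sum_{k\notin K}\gamma_kX_k$ to both sides and using the definition of $K$, we find
\begin{equation}\label{eq:min}
\zeta\sum_k\gamma_kX_k<\sqrt{\lambda d/2}+\sum_k\gamma_k\min\{B_k\ell_k,\zeta X_k\}.
\end{equation}
Two estimates control the last sum. First, by Lemma~\ref{lem:gaps}(ii), the residual of $x$ on an edge $\{i,j\}$ with $i<j$ is at least $\sum_{i\le k<j}\gamma_k$. Its square is then at least $\sum_{i\le k<j}\gamma_k^2$, and so $\sum_kB_k\gamma_k^2\le\lambda$. Second, Lemma~\ref{lem:gaps}(iii) gives $\ell_k\le(x_k+x_{k+1})/(2c)$ whenever $\gamma_k>0$, and so $\sum_{\gamma_k>0}\ell_kX_k\le\|x\|_1^2/(2c)$ by Lemma~\ref{lem:gaps}(i). Bounding the minimum by the geometric mean and using~\eqref{eq:one}, we get
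\[
\sum_k\gamma_k\min\{B_k\ell_k,\zeta X_k\}\le\Big(\sum_kB_k\gamma_k^2\Big)^{1/2}\Big(\zeta\sum_{\gamma_k>0}\ell_kX_k\Big)^{1/2}\le\sigma\sqrt{\lambda d/2}.
\]
By Lemma~\ref{lem:gaps}(i), inequality~\eqref{eq:min} now implies $\zeta c(1-\sigma^2)<(1+\sigma)\sqrt{\lambda d/2}$, that is,
\[
\zeta(1-\sigma)<c^{-1}\sqrt{\lambda d/2}.
\]
Adding~\eqref{eq:x} yields $\zeta<\zeta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $\theta\le0.1$ and $\tau N\le\theta N/2\le0.1$. Hence $1\le c<1.002$ and $1+\sqrt{\tau N}<1.32$. The claim follows from Theorem~\ref{thm:main} and $\vol(\G)\le Nd$, since $1.002\times1.32<4/3$ and $1.32<\sqrt2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Theorem~\ref{thm:main} gives $\kappa_\pm\le1$. Write $t=\tau N$.

(i) \emph{A path attached to an inconsistent triangle.} Let $m=N-3$ and
\[
\epsilon=\frac1{1+\sqrt{m(1-q^2)}},\qquad y_k=\epsilon+(1-\epsilon)q^{k-1}\quad(1\le k\le m).
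\]
Then $y_1=1$ and $qy_k\le y_{k+1}\le y_k$. Take the path on $1,\dots,m$ with $s_{k,k+1}=y_k/y_{k+1}$, and a cyclically oriented triangle on the other nodes with rate $e^\theta$ on each edge. Give all these edges the weight $R$. Join a node $z$ of the triangle to the node $1$ by an edge of weight $1$, with $s_{z1}=e^\theta$. The triangle ensures that $\lambda>0$.

Extend $y$ by zero on the triangle. Its only nonzero residual is $e^{\theta/2}$, on the edge $\{z,1\}$. Hence $\eta\le e^{\theta/2}/\|y\|_1$ and $\lambda\le e^\theta/\|y\|_2^2$. As $R\to\infty$, the residuals of the positive unit eigenvector on the edges of weight $R$ must therefore tend to zero. Any limit point of this eigenvector vanishes on the triangle and is proportional to $y$ on the path, so it equals $y/\|y\|_2$. The contribution of the edge $\{z,1\}$ then shows that $\lambda\to e^\theta/\|y\|_2^2$. Consequently,
\[
\liminf_{R\to\infty}\frac\lambda\eta\ge e^{\theta/2}\frac{\|y\|_1}{\|y\|_2^2}.
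\]
We have $\|y\|_2^2\le\|y\|_1$. We also have $\sum_{k\le m}(y_k-\epsilon)^2\le(1-\epsilon)^2/(1-q^2)=m\epsilon^2$, which means that $\|y\|_2^2\le2\epsilon\|y\|_1$. Since $e^{\theta/2}\ge c$ and $e^{\theta/2}\sqrt{1-q^2}=2c\sqrt\tau$, we conclude that
\[
\kappa_-(N,\theta)\ge\frac{\max\big\{1,\ \frac12+\sqrt{\tau(N-3)}\big\}}{1+\sqrt t}.
\]
All the claims about $\kappa_-$ follow, because $\tau(N-3)\ge\max\{t/4,t-3\}$.

(ii) \emph{A cycle.} On an oriented cycle whose edges all have the rate $e^\delta$, with $\delta>0$, the triangle inequality gives
\begin{equation}\label{eq:cycle}
\sum_k\big|e^{\delta/2}v_{k+1}-e^{-\delta/2}v_k\big|\ge2\sinh(\delta/2)\sum_kv_k ,
\end{equation}
where $k$ runs cyclically over its nodes. Let $\G$ be this cycle, with $N$ nodes, unit weights and $\delta=\theta$. Then $\eta\ge2\sinh(\theta/2)$, while the test vector $\mathbf 1$ gives $\lambda\le4\sinh^2(\theta/2)$. Since $d=2$ and $\vol(\G)=2N$, we obtain $\kappa_+\ge1/(1+\sqrt t)$. This tends to $1$ as $t\to0$, and it is at least $1/4$ if $t\le9$.

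(iii) \emph{A path ending in a cycle.} Let $t\ge9$ and $m=\lceil\tau^{-1}\log t\rceil$. As $\theta\ge2\tau$ and $\tau\le1$, we have
\[
q^m\le t^{-2},\qquad N-m\ge N\Big(1-\frac{1+\log t}t\Big)>3 .
\]
Take the path on $1,\dots,m+1$ with $s_{k,k+1}=e^\theta$, and an oriented cycle on $m+1,\dots,N$ with all rates equal to $e^\delta$, where $0<\delta\le\theta$. All weights are $1$, so that $d=3$ and $\vol(\G)=2N$.

The vector $y_k=q^{\min\{k-1,m\}}$ has residuals $0$ on the path and $2\sinh(\delta/2)q^m$ on the cycle. Hence
\[
\lambda\le4\sinh^2(\delta/2)\,(N-m)q^{2m}/\|y\|_2^2,
\]
and $\eta\to0$ as $\delta\to0$. Let $v^\delta\ge0$ attain $\eta$, with $\|v^\delta\|_1=1$. Any limit point of $v^\delta$ has zero residuals for $\delta=0$, so that $v^\delta\to y/\|y\|_1$. By~\eqref{eq:cycle},
\[
\eta\ge(1+o(1))\,2\sinh(\delta/2)\,(N-m)q^m/\|y\|_1 .
\]
Using $(1-q)N\le2t$, we find
\[
\|y\|_1\le\frac1{1-q}+Nq^m\le\frac{1+2/t}{1-q},\qquad\|y\|_2^2\ge\frac{1-t^{-4}}{1-q^2}.
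\]
Therefore
\[
\liminf_{\delta\to0}\frac{\eta^2}\lambda\ge(N-m)\frac{\|y\|_2^2}{\|y\|_1^2}\ge t\,\omega(t),\qquad\omega(t)=\Big(1-\frac{1+\log t}t\Big)\frac{1-t^{-4}}{(1+2/t)^2}.
\]
It follows that $\kappa_+\ge\sqrt{\omega(t)}\big/\big(1+\sqrt{3/(2t)}\big)$. This function is increasing for $t\geq9$, exceeds $0.4$ at $t=9$, and tends to $1$ as $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ord}]
Here $q=e^{-g}$, and the symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $g$. Take disjoint layers $V_0,\dots,V_m$ of sizes $n_0,\dots,n_m$. Join every $i\in V_k$ to every $j\in V_{k+1}$, with $a_{ij}=1$. One layer, of odd size $2l+1\geq3$, also carries the cyclic tournament in which $i$ is preferred to $i+1,\dots,i+l$ modulo $2l+1$. It contains a directed cycle, so that $\lambda>0$.

The data are invariant under the cyclic shifts of each layer. The positive unit eigenvector is unique, and hence constant on each layer. Since $F_1$ is convex, averaging shows that $\eta$ is also attained by a nonnegative vector which is constant on each layer. Write such a vector as $v=q^kf_k$ on $V_k$. Its residuals are $q^{k+1/2}|f_k-f_{k+1}|$ between $V_k$ and $V_{k+1}$, and $2\sinh(g/2)q^kf_k$ inside the layer $V_k$ carrying the tournament.

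(i) Let $n_k=3\lceil q^{-3k/2}\rceil$ for $k<m$ and $n_m=\lceil q^{-2m}\rceil$, with the tournament on $V_0$. Then $N\asymp q^{-2m}$. The choice $f=1$ gives $\eta\lesssim1/(n_mq^m)\lesssim N^{-1/2}$. Since $n_kn_{k+1}q^{2k+1}\ge q^{-k}$, the Cauchy--Schwarz inequality gives, for every $f$,
\[
F_2(v)\gtrsim f_0^2+\sum_{k<m}q^{-k}(f_k-f_{k+1})^2\gtrsim\max_kf_k^2\gtrsim\|v\|_2^2 .
\]
The last step uses $\sum_kn_kq^{2k}\lesssim1$. Thus $\lambda\gtrsim1$, and $\eta\lesssim\lambda/\sqrt N$.

(ii) Let $n_k=2\lceil q^{-k/4}\rceil+1$ for all $k$, with the tournament on $V_m$. Then $d\asymp q^{-m/4}$ and $\vol(\G)\asymp q^{-m/2}$. The choice $f=1$ gives $\lambda\lesssim n_m^2q^{2m}\asymp q^{3m/2}$. For every $f\ge0$,
\[
F_1(v)\gtrsim q^{m/2}f_m+\sum_{k<m}q^{k/2}|f_k-f_{k+1}|\ge q^{m/2}\max_kf_k\gtrsim q^{m/2}\|v\|_1 ,
\]
because $\sum_kn_kq^k\lesssim1$. Hence $\eta\gtrsim q^{m/2}\gtrsim\sqrt{\lambda\vol(\G)}$. In both cases, we let $m\to\infty$.
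\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:def}]
For an oriented edge $[i,j]$, write $\mu=\|T_{[i,j]}\|$. By Definition~\ref{def:dist},
\begin{equation}\label{eq:T}
\|T_{[i,j]}\xi\|\le\mu\|\xi\|,\qquad\|T_{[j,i]}\xi\|\ge q\mu\|\xi\|\qquad\text{for all }\xi\in\mathbb C^n .
\end{equation}

(i) \emph{Lower bound.} By continuity, it suffices to bound $\eta_T(v)$ from below when all $x_k=\|v_k\|$ are positive. Relabel the nodes so that $x$ is non-increasing, apply Lemma~\ref{lem:fact}, and let $u_k=v_k/\sqrt{\phi_k}$. Then $\|u\|_2^2=\sum_k\phi_ky_k^2$. For an edge with $i<j$, put
\[
\alpha=T_{[j,i]}v_i/\phi_i,\qquad\beta=T_{[i,j]}v_j/\phi_j,\qquad t=\sqrt{\phi_j/\phi_i}.
\]
Both vectors have norm at most $M$. We claim that $\|\alpha-t\beta\|^2\le2M\|\alpha-t^2\beta\|$. This is clear if $t=1$. If $t<1$, then $\|\beta\|\le\mu y_j\le q\mu y_i\le\|\alpha\|$ by~\eqref{eq:T} and Lemma~\ref{lem:fact}(i). Therefore
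\[
2\,{\rm Re}\langle\alpha,\alpha-t^2\beta\rangle-\|\alpha-t\beta\|^2=\|\alpha\|^2-t^2\|\beta\|^2+2t(1-t)\,{\rm Re}\langle\alpha,\beta\rangle\ge(1-t)^2\|\alpha\|^2\ge0,
\]
and the claim follows from the Cauchy--Schwarz inequality. Multiplying by $w_{ij}\phi_i$ and summing gives $F_2^T(u)\le2MF_1^T(v)$. Lemma~\ref{lem:fact}(ii) then yields $\lambda_T\le M(1+q)(1+\sqrt{\tau N})\,\eta_T(v)$.

(ii) \emph{Upper bound.} Let $v$ be a least eigenvector with $\|v\|_2=1$, and relabel the nodes so that $x_k=\|v_k\|$ is non-increasing. This time all the gaps of $x$ are used: let $\psi_i=\sum_{k\ge i}\gamma_k$ and $u_i=\psi_iv_i$. We have $u\ne0$, because $\gamma_k>0$ for the last index $k$ with $x_k>0$. By Lemma~\ref{lem:gaps}(ii), $\psi_i\le e^{-\theta/2}x_i$.

For an edge with $i<j$, let $\alpha=T_{[j,i]}v_i$, $\beta=T_{[i,j]}v_j$ and $r=\|\alpha-\beta\|$. We claim that
\[
\|\psi_i\alpha-\psi_j\beta\|\le r(x_i+x_j)/c .
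\]
If $\psi_i=\psi_j$, this follows from $e^{-\theta/2}\le1/c$. Otherwise, Lemma~\ref{lem:gaps}(ii) gives $0<\psi_i-\psi_j\le e^{\theta/2}(qx_i-x_j)$, while \eqref{eq:T} gives $\|\beta\|\le\mu x_j$ and $r\ge\mu(qx_i-x_j)$. Hence
\[
\|\psi_i\alpha-\psi_j\beta\|\le\psi_ir+(\psi_i-\psi_j)\|\beta\|\le r\big(e^{-\theta/2}x_i+e^{\theta/2}x_j\big),
\]
and the claim follows from Lemma~\ref{lem:gaps}(iii). Summing over the edges and using the Cauchy--Schwarz inequality, we obtain $F_1^T(u)\le\sqrt{2d\lambda_T}/c$. Similarly, $F_1^T(v)\le\sqrt{\lambda_T\vol(\G)/2}$.

Let $\zeta=\min\{\eta_T(u),\eta_T(v)\}$ and $\sigma=\sqrt\tau\|v\|_1$. By Lemma~\ref{lem:gaps}(i),
\[
\|u\|_1=\sum_k\gamma_kX_k\ge c(1-\sigma^2)_+\ge c(1-\sigma).
\]
Consequently,
\[
\zeta(1-\sigma)\le\sqrt{2d\lambda_T}/c^2,\qquad\zeta\sigma\le\sqrt{\tau\lambda_T\vol(\G)/2}.
\]
Since $\eta_T\le\zeta$, adding these inequalities completes the proof.
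\end{proof}

\end{document}
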